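\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Kt}{\operatorname{Kt}}
\newcommand{\DL}{\operatorname{DL}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\fm}{\widehat f_{\mathrm{MDL}}}
\newcommand{\tP}{\textup{\texttt{P}}}
\newcommand{\X}{\mathcal X}
\newcommand{\cE}{\mathcal E}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\e}{\varepsilon}

\title{Levin Complexity Determines When\\ Minimum Description Length Networks Generalize}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
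\maketitle

\begin{abstract}
Chatterjee and Sudijono proved that the minimum description length (MDL) ReLU network interpolating $(\kappa+\ln(1/\delta))/\e$ samples has error at most $\e$ with probability $1-\delta$, where $\kappa=O(L^3V^2\ln B)$ if the labels come from a restricted program with $L$ statements, $V$ variables and values at most $B$. We determine the best possible $\kappa$ for every Boolean target on $\{1,\dots,N\}^I$. Up to constant factors and an additive $\log(I\log N)$, it is the Levin complexity of the target: the minimum, over all programs computing it, of length plus the logarithm of running time. The upper bound holds for arbitrary nonnegative integer labels. For the restricted programs it gives $\kappa=O(L\ln(VB))$, and no learning rule does better. For every polynomial time target on $\{1,\dots,N\}$, including primality, the MDL network trained on $n$ samples errs with probability $O((\ln\ln N)/n)$. The previous bound for primality was $O((\ln N)/n)$. We also give an extension to corrupted labels.
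\end{abstract}

\section{Introduction}

A family of networks that can fit arbitrary labels can generalize only because of some property of the labels it is given. Chatterjee and Sudijono \cite{CS} proposed one such property, that of being produced by a short program. They designed a small programming language and a description length for feedforward ReLU networks, and proved that the shortest interpolating network generalizes on data from this language. This leaves open whether their bound has the right size, and whether the language captures the data on which the rule succeeds. In this paper we keep their networks, their description length and their learning rule, and identify a quantity that controls generalization from above and from below, one target at a time.

\subsection{Main Results}

Let $f$ be a function on $[N]^I$, where $[N]=\{1,\dots,N\}$. We observe $f$ at $n$ i.i.d.\ points from a distribution $\mu$, and $\fm$ is the interpolating network of minimum description length. Let $\kappa(f)$ be the smallest $\kappa\ge0$ such that, for all $\mu,\e,\delta$, any sample size
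\begin{equation}\label{eq:form}
n\ \ge\ \frac{\kappa+\ln(1/\delta)}{\e}
\end{equation}
makes the error rate of $\fm$ at most $\e$ with probability at least $1-\delta$. The main theorem of \cite{CS} concerns \emph{simple neural programs} (SNPs), which have bounded \texttt{for} loops but no arrays, \texttt{while} loops or recursion. It states that an SNP $\tP$ with $L$ statements, $V$ variables and values at most $B$ has
\[
\kappa(\tP)=O(L^3V^2\ln B).
\]

We allow all programs. The \emph{Levin complexity} $\Kt(f)$ is the least value of $\ell+\log T$ such that an $\ell$-bit program computes $f$ in time $T$, where $T$ is at least the number of input bits. Write $\lambda\asymp\log(2I\log N)$ for the logarithm of that number. The first step is to recognize the description length of \cite{CS} as this classical quantity.

\begin{proposition}[Prop.~\ref{prop:equiv}, simplified]
The least description length of a network computing $f$ equals $\Kt(f)$, up to constant factors and an additive $\lambda$.
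\end{proposition}

An upper bound on $\kappa(f)$ follows by the usual counting argument. Our main result is that this bound is attained by every Boolean target.

\begin{theorem}[Thm.~\ref{thm:main}, simplified]\label{thm:intro}
There are absolute constants $c,C>0$ such that every $f:[N]^I\to\{0,1\}$ satisfies
\[
c\Kt(f)-\lambda\ \le\ \kappa(f)\ \le\ C\Kt(f).
\]
The upper bound holds for all nonnegative integer valued $f$.
\end{theorem}

For SNPs this settles the dependence on all three parameters.

\begin{corollary}[Cor.~\ref{cor:snp}, simplified]
Every SNP satisfies $\kappa(\tP)=O(L\ln(VB))$. If $L,V\ge16$ and $L\le B^{\lfloor V/8\rfloor}$, the resulting sample size \eqref{eq:form} is optimal up to a constant factor among all learning rules.
\end{corollary}

There is also an averaged form, with a converse that loses a square.

\begin{theorem}[Thm.~\ref{thm:avg}, simplified]
On a fresh point $x\sim\mu$, we have $\Prob(\fm(x)\ne f(x))=O(\Kt(f)/n)$. Conversely, if $f$ is Boolean and this probability is at most $R/n$ for all $\mu$ and $n$, then $\Kt(f)=O((R+\lambda)^2)$.
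\end{theorem}

Consider primality on $[N]$, the leading example of \cite{CS}. It is decidable in time polynomial in $\log N$, so the error probability of $\fm$ is $O((\ln\ln N)/n)$ in place of $O((\ln N)/n)$. The same holds for every polynomial time function, and Section~\ref{sec:examples} exhibits one for which this rate is sharp.

To prove the upper bounds, we compile a single universal machine into a repeated block of layers, and supply the program as a bias. The lower bound in Theorem~\ref{thm:intro} is the main new argument. We restrict $f$ to a minimal set on which it retains its description length, and show that $\fm$ has at most $e^{2\kappa(f)}$ possible nonempty error sets there. A pseudorandom construction then forces three short networks to have disjoint error sets, so that their majority is a short description of $f$ on that set. Section~\ref{sec:gen} contains these proofs, and Section~\ref{sec:noise} treats noisy labels.

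\subsection{Related Work}

\paragraph{Description Length and Generalization} The closest work is \cite{CS}, which defines the learning rule and anticipates that the powers of $L$ and $V$ can be reduced. The passage from a short interpolator to a small error is the Occam bound of Blumer et al.\ \cite{BEHW87}. Pinon, Jungers and Delvenne \cite{PJD} compare MDL over Turing machines with MDL over circuits and networks, and show that the Occam bound is tight on some learning problems. The cost ``length plus log time'' is due to Levin \cite{Lev73,Lev84}, and Schmidhuber \cite{Sch97} used it to search for network weights.

\paragraph{Networks as Computers} The simulation of Turing machines by recurrent networks, with stacks stored in single neurons, goes back to Siegelmann and Sontag \cite{SS}. Section~\ref{sec:encoding} is an integer version of this idea, based on a variant of the addition machines of Floyd and Knuth \cite{FK}. Wei, Chen and Ma \cite{WCM} learn Turing machines with transformers and a margin loss, from a number of samples polynomial in the machine size and $\log T$. Weight sharing is used to similar effect in \cite{GKKZ,JVB}. Shaw et al.\ \cite{SCET} construct description lengths for transformers that approach Kolmogorov complexity as resources grow. Mu\c{s}at \cite{Mus} relates the minimum weight norm of a looped transformer to Kolmogorov complexity and deduces an Occam bound. That bound has no time term, since a looped transformer decides for itself when to halt. For the feedforward networks studied here the time term is unavoidable (Proposition~\ref{prop:time}). We know of no earlier lower bound that matches an MDL guarantee for each individual target.

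\paragraph{Converses to Occam's Razor} Board and Pitt \cite{BP}, Schapire \cite{Sch90} and Freund \cite{Fre} show that learnability of a class implies compressibility of samples. The proof of Theorem~\ref{thm:avg} uses the majority vote argument of the last two papers. Applied to the whole domain, that argument loses a factor $I\log N$, which is far larger than the bounds we want. We avoid the loss by passing to a minimal set, whose size we control with a coupon collector estimate of the kind used in \cite{AO}.

\paragraph{Interpolation of Noisy Data} Manoj and Srebro \cite{MS} and Harel et al.\ \cite{HHV} prove tempered overfitting for shortest programs and smallest threshold networks. Both store the noisy labels without storing the inputs that carry them. Section~\ref{sec:noise} follows that strategy.

\section{Defining the Complexity of a Target}\label{sec:programs}

Throughout, $N\ge2$, $\X=[N]^I$, $\N_0=\{0,1,\dots\}$, and $\log$ has base two. Put
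\[
b=\lceil\log(N+1)\rceil,\qquad w=Ib,\qquad \lambda=\log w\ge1 .
\]
Padding each coordinate to $b$ binary digits identifies $\X$ with a subset of $\{0,1\}^w$.

Fix a universal Turing machine $U$. It takes a binary program $p$ and a list $x$ of binary numerals, and outputs a binary numeral. We require the standard efficiency property: for each machine $M$ there is a prefix $\pi_M$ such that $U(\pi_Mq,x)=M(q,x)$, in time polynomial in the lengths of $q,x$ and the running time of $M$. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $U$.

\begin{definition}[Levin complexity]
For $S\subseteq\X$ and $g:S\to\N_0$, let
\[
\Kt(g)=\min\{|p|+\log T:\ T\ge w,\ U(p,x)=g(x)\text{ within $T$ steps for all }x\in S\}.
\]
\end{definition}

Thus $\Kt(g)\ge\lambda$. By the efficiency of $U$, if a fixed algorithm computes $g$ on $S$ from $O(s)$ bits of advice in time $(2^sw)^{O(1)}$, then $\Kt(g)=O(s+\lambda)$. All our bounds on $\Kt$ are of this form. The advice may be a list of nonempty strings, since delimiting them costs a constant factor.

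\subsection{Simple neural programs}

We recall the language of \cite{CS}. An SNP declares $V$ variables, including its $I$ inputs, with nonnegative integer or Boolean values. The other variables have fixed initial values. A statement may assign a value, add or multiply by a constant, add or subtract two variables, store a comparison, perform \texttt{u = v if e else z}, open a \texttt{for} loop, or return a variable. The body of a loop cannot change its counter or its endpoint. The length $L$ is the number of statements, declarations excluded. The program is $B$-bounded if its constants and runtime values are at most $B$ in absolute value. In particular $B\ge N$.

\begin{lemma}\label{lem:snp}
A $B$-bounded SNP $\tP$ of length $L$ with $V$ variables has $\Kt(\tP)=O(L\log(VB))$. More precisely, if its constants are bounded by $M$, where $2\le M\le B$, and it executes at most $\tau$ statements on each input, then
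\[
\Kt(\tP)=O\bigl(L\log(VM)+\log\tau+\log\log B\bigr).
\]
\end{lemma}

\begin{proof}
Each statement mentions $O(1)$ variables and constants. As advice, list the statements with markers for the ends of loops. For each variable mentioned, add its initial value or its position in the input. This takes $O(L\log(VM))$ bits. A fixed interpreter runs the program in time polynomial in $L,V,\tau$ and $\log B$, and $w\le V(1+\log B)$. This proves the second bound. A loop has at most $B+1$ iterations, so the first bound follows with $M=B$ and $\tau=L(B+2)^L$.
\end{proof}

\section{Encoding Arbitrary Programs by Feedforward Networks}\label{sec:encoding}

As in \cite{CS}, a network is a composition of affine maps with integer coefficients, each but the last followed by $\sigma(u)=\max(u,0)$ in every coordinate. Its input vector has $I$ free coordinates and may have others fixed to integers. We list layers in the order in which they are applied, and use exponents for repetition.

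\subsection{Affine machines}

An \emph{affine machine} has a finite set $Q$ of states and a vector $r\in\N_0^k$ of registers. Each state $q$ has an affine map $A_q$ with integer coefficients and two successors $q^+,q^-$. A step from $q$ replaces $r$ by $r'=\sigma(A_qr)$, and moves to $q^+$ if $r'_1>0$ and to $q^-$ otherwise. At a halting state, $A_q$ is the identity and $q^\pm=q$.

For $x\in\X$ let $a(x)=\sum_{i=1}^I x_i2^{b(I-i)}$. For a program $p$, let $\bar p$ be the integer with binary expansion $1p$.

\begin{lemma}\label{lem:machine}
There is a fixed affine machine with the following property. Suppose $U(p,x)=y$ within $T\ge w$ steps. Then, started from $r=(a(x),\bar p,b,0,\dots,0)$, the machine halts with $r_1=y$ within $(|p|+T)^C$ steps.
\end{lemma}

\begin{proof}
An affine machine can copy, add, subtract and double registers. It can also branch on a comparison, by using $r_1$ as scratch space after saving its content. Hence it can run the following routine.
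\begin{verbatim}
    h = 0
    while a >= 2:
        u = 1
        while 4*u <= a:  u = 2*u
        a = a - 2*u
        h = h + u
\end{verbatim}
Each outer iteration preserves $a+2h$ and deletes the leading binary digit of $a$. So the routine divides an $m$-digit number by two, with remainder, in $O(m^2)$ steps.

A register with binary expansion $1v$ now serves as a stack containing $v$. A push is a doubling followed by an addition, a pop is a division by two, and the stack is empty when the register equals $1$. Two stacks simulate a tape, so any fixed Turing machine can be simulated with polynomial slowdown. Repeated division writes the initial registers on a tape in binary, and repeated doubling turns the output numeral into an integer. Apply this to the Turing machine that recovers $p$ from $\bar p$, recovers $x$ as the base $2^b$ digits of $a(x)$, and runs $U(p,x)$.
\end{proof}

\subsection{The layers}

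\paragraph{Reading the input} The input vector is $(0,x_1,\dots,x_I)$. Define two layers by
\[
\mathsf D(a,y_1,\dots,y_I)=(2a,y_1,\dots,y_I),\qquad
\mathsf H(a,y_1,\dots,y_I)=(a+y_1,y_2,\dots,y_I,0).
\]
All values are nonnegative, so $\sigma$ has no effect, and $(\mathsf D^b\mathsf H)^I$ produces $(a(x),0,\dots,0)$. A layer $\mathsf P$ keeps the first coordinate.

We represent a configuration of the machine of Lemma~\ref{lem:machine} by $(e,r)$, where $e\in\{0,1\}^Q$ is the indicator of the state. A layer $\mathsf J_p$ sends $a(x)$ to the initial configuration. It has $O(1)$ parameters, all in $\{0,1\}$ except for the two biases $\bar p$ and $b$.

\paragraph{One step of the machine} Define six fixed layers:
\begin{align*}
\mathsf G_1&:(e,r)\mapsto(e,r,z), && z_q=1-e_q;\\
\mathsf G_2&:(e,r,z)\mapsto(e,r,2z);\\
\mathsf G_3&:(e,r,z)\mapsto(e,(u_q)_{q\in Q}), && u_q=\sigma(A_qr-z_q\mathbf 1);\\
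\mathsf G_4&:(e,u)\mapsto(e,r',v), && \textstyle r'=\sum_qu_q,\quad v=\sigma\bigl(1-\sum_qu_{q,1}\bigr);\\
\mathsf G_5&:(e,r',v)\mapsto(e^+,e^-,r'), && e^+_q=\sigma(e_q-v),\quad e^-_q=\sigma(e_q+v-1);\\
\mathsf G_6&:(e^+,e^-,r')\mapsto(e',r'), && \textstyle e'_s=\sum_{q:\,q^+=s}e^+_q+\sum_{q:\,q^-=s}e^-_q .
\end{align*}
Here $\mathbf 1$ is the all-ones vector, and $\sigma$ is omitted where its argument is nonnegative. The last layer $\mathsf O$ of the network returns $r_1$.

\subsection{Correctness of the encoding}

\begin{theorem}\label{thm:encoding}
For every program $p$ and every $T\ge w$ there are integers $t,\tau\le(|p|+T)^C$ such that the network
\begin{equation}\label{eq:word}
(\mathsf D^b\mathsf H)^I\ \mathsf P\ \mathsf J_p\ (\mathsf G_1\mathsf G_2^{\,t}\mathsf G_3\mathsf G_4\mathsf G_5\mathsf G_6)^\tau\ \mathsf O
\end{equation}
outputs $U(p,x)$ at every $x\in\X$ for which $U$ produces an output within $T$ steps.
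\end{theorem}

\begin{proof}
Let $\tau$ be the step bound of Lemma~\ref{lem:machine}. The initial registers are less than $2^{|p|+w+1}$, and each $A_q$ multiplies $\max(1,\|r\|_\infty)$ by at most a constant. Hence there is $t=O(|p|+w+\tau)$ such that $\|A_qr\|_\infty\le2^t$ for every $q\in Q$ and every $r$ occurring in the first $\tau$ steps, on any input in $\X$.

Suppose the repeated block receives such a configuration, with state $s$. After $\mathsf G_1\mathsf G_2^{\,t}$ we have $z_s=0$ and $z_q=2^t$ for $q\ne s$. So $u_s=\sigma(A_sr)$ and every other $u_q$ vanishes. Then $r'$ is the next register vector and $v$ is the indicator of $r'_1=0$. Exactly one coordinate of $(e^+,e^-)$ is nonzero: $e^+_s=1$ if $r'_1>0$, and $e^-_s=1$ otherwise. Thus $(e',r')$ is the next configuration. Halting configurations are fixed by a step, so after $\tau$ blocks we have $r_1=U(p,x)$.
\end{proof}

\section{Description Length Is Levin Complexity}\label{sec:dl}

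We use the description length of \cite[Section 4]{CS}. Its alphabet has ten symbols: $\mathcal I,\mathcal W,\mathcal B,0,1,-,*$, the comma and two parentheses. The full string of a network is a comma separated list. It begins with the input vector, with $\mathcal I$ for each free coordinate. For each layer it continues with $\mathcal W$ and the weights row by row, then $\mathcal B$ and the biases. Numbers are in binary. A description may abbreviate $k$ consecutive copies of a substring $u$ by $(u)^{*k}$. Abbreviations may be nested inside $u$, and the count $k$ is read as the literal run of binary digits after $*$. A string describes at most one network.

Let $|F|$ be the length of a shortest description of $F$. For $g:S\to\N_0$ put
\[
\DL(g)=\min\{|F|:F=g\text{ on }S\}.
\]

\begin{lemma}\label{lem:eval}
Given a string of $s$ symbols and $x\in\X$, a fixed algorithm decides whether the string describes a network $F$ with $I$ free inputs, and if so computes $F(x)$, in time $(2^sw)^{O(1)}$.
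\end{lemma}

\begin{proof}
A description of length $s$ expands to at most $2^s$ symbols. This follows by induction: $2^{s_1}+2^{s_2}\le2^{s_1+s_2}$ for $s_1,s_2\ge1$, and a count with $j$ digits multiplies the length by less than $2^j$. Expand the string and check the dimensions. A layer whose full string has $u$ symbols has parameters of total absolute value at most $2^u$, so it multiplies $\max(1,\|\cdot\|_\infty)$ by at most $2^u$. All numbers in the evaluation therefore have $O(2^s+b)$ digits.
\end{proof}

\begin{proposition}\label{prop:equiv}
For every $S\subseteq\X$ and $g:S\to\N_0$,
\[
\DL(g)\le C\Kt(g)\qquad\text{and}\qquad\Kt(g)\le C(\DL(g)+\lambda).
\]
\end{proposition}

\begin{proof}
The second bound follows from Lemma~\ref{lem:eval}, with the description as advice. For the first, let $(p,T)$ attain $\Kt(g)$ and consider the network \eqref{eq:word}. Its input vector is described by $0(,\mathcal I)^{*I}$. The layers whose size depends on $I$ are described, with their leading commas, by
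\begin{align*}
\mathsf D&:\quad ,\mathcal W,2\,((,0)^{*I+1},1)^{*I},\mathcal B\,(,0)^{*I+1}\\
\mathsf H&:\quad ,\mathcal W,1\,(,1\,(,0)^{*I+1})^{*I},\mathcal B\,(,0)^{*I+1}\\
\mathsf P&:\quad ,\mathcal W,1\,(,0)^{*I},\mathcal B,0
\end{align*}
where $I$ and $I+1$ stand for their binary numerals. Each string has $O(\lambda)$ symbols. The layer $\mathsf J_p$ needs $O(|p|+\lambda)$ symbols and each remaining layer needs $O(1)$. The four exponents in \eqref{eq:word} need $O(\log(|p|+T))$ symbols. Since $\lambda\le\log T$, the total is $O(|p|+\log T)$.
\end{proof}

We need two consequences. The first is that majority votes are cheap.

\begin{lemma}\label{lem:vote}
Suppose $|F_1|,\dots,|F_k|\le s$, and at each $x\in S$ more than half of the $F_i(x)$ equal $g(x)$. Then $\DL(g)=O(ks+\lambda)$.
\end{lemma}

\begin{proof}
With the $k$ descriptions as advice, Lemma~\ref{lem:eval} gives $\Kt(g)=O(ks+\lambda)$. Apply Proposition~\ref{prop:equiv}.
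\end{proof}

The second is that labels can be stored without their inputs. It rests on the almost $k$-wise independent families of Naor and Naor \cite{NN} and Alon et al.\ \cite{AGHP}. Appendix~\ref{app:hash} proves the form we use.

\begin{lemma}\label{lem:hash}
For all $k,u\ge1$ there is a finite family of functions $g_\omega:\{0,1\}^u\to\{0,1\}$ with the following properties. A fixed algorithm computes each $g_\omega$ from $O(k+\log u)$ bits of advice, in time polynomial in $k$ and $u$. For uniformly random $\omega$, every set $D$ of at most $k$ strings and every $y:D\to\{0,1\}$,
\[
\tfrac12\,2^{-|D|}\ \le\ \Prob(g_\omega=y\text{ on }D)\ \le\ \tfrac32\,2^{-|D|}.
\]
\end{lemma}

\begin{corollary}\label{cor:memo}
For $K\ge2$ and $g:S\to\{0,\dots,K-1\}$, both $\Kt(g)$ and $\DL(g)$ are $O(|S|\log K+\lambda)$.
\end{corollary}

\begin{proof}
Let $h=\lceil\log K\rceil$, and encode the pairs $(x,j)\in S\times[h]$ as strings of length $w+h$. By Lemma~\ref{lem:hash} with $k=h|S|$, some $g_\omega$ returns the $j$th binary digit of $g(x)$ on every such pair. This bounds $\Kt(g)$, and Proposition~\ref{prop:equiv} bounds $\DL(g)$.
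\end{proof}

\section{MDL Networks Generalize Exactly on Low Complexity Targets}\label{sec:gen}

Fix any ordering of networks in which shorter description lengths come first. Given $f:\X\to\N_0$ and i.i.d.\ points $X_1,\dots,X_n\sim\mu$, let $\fm$ be the first network that agrees with $f$ at every $X_i$. The ordering only breaks ties. Our lower bounds hold for every ordering, and our upper bounds hold for all shortest interpolators at once.

Write $\err(F)=\mu\{x:F(x)\ne f(x)\}$. Solving \eqref{eq:form} for $\delta$ shows that $\kappa(f)$ is the least $\kappa\ge0$ with
\begin{equation}\label{eq:tail}
\Prob\bigl(\err(\fm)>\e\bigr)\le e^{\kappa-n\e}\qquad\text{for all $\mu$, $n\ge1$ and $\e>0$.}
\end{equation}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Every $f:\X\to\N_0$ satisfies $\kappa(f)\le3\DL(f)\le C\Kt(f)$. Thus, for every $\mu$, $\e>0$ and $\delta\in(0,1)$, if
\[
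n\ge\frac{C\Kt(f)+\ln(1/\delta)}{\e},
\]
then $\err(\fm)\le\e$ with probability at least $1-\delta$.
\item[(b)] Every $f:\X\to\{0,1\}$ satisfies $\Kt(f)\le C(\kappa(f)+\lambda)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (a)]
A fixed network $F$ with $\err(F)>(3|F|+\ln(1/\delta))/n$ interpolates the data with probability at most $\delta e^{-3|F|}$. Moreover,
\begin{equation}\label{eq:kraft}
\sum_Fe^{-3|F|}\le\sum_{s\ge1}(10e^{-3})^s<1 .
\end{equation}
So with probability at least $1-\delta$ no such network interpolates. Since $|\fm|\le\DL(f)$, we get $\kappa(f)\le3\DL(f)$. Now apply Proposition~\ref{prop:equiv}.
\end{proof}

For the converse, call $S\subseteq\X$ \emph{critical} if it is minimal under inclusion among the nonempty sets with $\DL(f|_S)=\DL(f)$. Such a set exists because $\X$ is finite. For nonempty $A\subseteq S$, let $F_A$ be the first network agreeing with $f$ on $A$, and put
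\[
E_A=\{x\in S:F_A(x)\ne f(x)\}\subseteq S\setminus A .
\]
We record two properties:
\begin{equation}\label{eq:critical}
E_A\ne\emptyset\ \text{ if }A\ne S,\qquad\qquad F_{S\setminus E_A}=F_A .
\end{equation}
The first holds because $|F_A|=\DL(f|_A)<\DL(f|_S)$. The second holds because $F_A$ agrees with $f$ on $S\setminus E_A$, while every earlier network already fails on the subset $A$.

\begin{proof}[Proof of (b)]
Write $\kappa=\kappa(f)$. Let $S$ be critical, let $m=|S|$, and fix $x_0\in S$. In this proof $A$ ranges over the sets with $x_0\in A\subseteq S$. Let $\cE$ be the family of nonempty sets of the form $E_A$, and let $M_j$ be the number of its members of size $j$.

\emph{Step 1: $M_j\le e^\kappa$ for every $j\ge1$.} Fix $\theta>0$. For $n>m\theta$, let $\mu_n$ give mass $\theta/n$ to each point of $S\setminus\{x_0\}$ and the remaining mass to $x_0$. Draw $n$ points from $\mu_n$. As $n\to\infty$, the point $x_0$ is drawn with probability tending to one, and the multiplicities of the other $m-1$ points converge to independent Poisson variables of mean $\theta$. Hence, for each $E\in\cE$ of size $j$, the probability that the set of points drawn is exactly $S\setminus E$ tends to
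\[
e^{-\theta j}(1-e^{-\theta})^{m-1-j}.
\]
These $M_j$ events are disjoint. On each of them, \eqref{eq:critical} gives $\err(\fm)=\theta j/n$. Letting $\e\uparrow\theta j/n$ in \eqref{eq:tail} bounds their total probability by $e^{\kappa-\theta j}$. Therefore $M_j(1-e^{-\theta})^{m-1-j}\le e^\kappa$. Let $\theta\to\infty$.

\emph{Step 2: $|\cE|\le e^{2\kappa}$.} For each $x\in S\setminus\{x_0\}$, \eqref{eq:critical} gives $E_{S\setminus\{x\}}=\{x\}$. So $m-1=M_1\le e^\kappa$. The members of $\cE$ have sizes between $1$ and $m-1$, and the claim follows from Step 1.

\emph{Step 3: three short networks have disjoint error sets.} Let $t=\lceil3\kappa\rceil+2$, so that $2^t>3e^{2\kappa}$. Take the family of Lemma~\ref{lem:hash} with $k=3t$ and $u=w$. By Proposition~\ref{prop:equiv} there is $s=O(\kappa+\lambda)$ such that $\DL(g_\omega|_\X)\le s$ for every $\omega$. Put
\[
\cE'=\{E_A:|F_A|\le s\}.
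\]
We claim that $\cE'$ contains either the empty set or three pairwise disjoint sets.

Suppose not. Then $\cE'\subseteq\cE$, so $|\cE'|\le e^{2\kappa}$. Among the members of $\cE'$ with fewer than $t$ points, choose a maximal pairwise disjoint collection. It has at most two members. Let $D$ be their union together with $x_0$, so that $|D|\le2t$. By maximality, each $E\in\cE'$ disjoint from $D$ has at least $t$ points. For each such $E$ choose a subset $E^\circ$ of size $t$.

By Lemma~\ref{lem:hash}, $g_\omega=f$ on $D$ with probability at least $\frac122^{-|D|}$. The probability that this happens and also $g_\omega=1-f$ on all of some $E^\circ$ is at most
\[
e^{2\kappa}\cdot\tfrac32\,2^{-|D|-t}<\tfrac12\,2^{-|D|}.
\]
So for some $\omega$, the set $A=\{x\in S:g_\omega(x)=f(x)\}$ contains $D$ and meets every $E^\circ$. In particular it contains $x_0$ and meets every member of $\cE'$. But a network computing $g_\omega$ agrees with $f$ on $A$, so $|F_A|\le s$ and $E_A\in\cE'$. As $E_A$ is disjoint from $A$, this is a contradiction.

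\emph{Conclusion.} By Step 3, either one network of description length at most $s$ agrees with $f$ on $S$, or there are three of which at most one errs at any point of $S$. Lemma~\ref{lem:vote} gives $\DL(f|_S)=O(\kappa+\lambda)$. Since $S$ is critical, the same bound holds for $\DL(f)$, and by Proposition~\ref{prop:equiv} for $\Kt(f)$.
\end{proof}

We next specialize to the setting of \cite[Theorem 5.1]{CS}.

\begin{corollary}\label{cor:snp}
Every $B$-bounded SNP $\tP$ with at most $L$ statements and $V$ variables satisfies $\kappa(\tP)\le CL\ln(VB)$.

Conversely, let $L,V\ge16$, $L\le B^{\lfloor V/8\rfloor}$, $\e\le1/8$ and $\delta\le1/100$. For $N=B$ and a suitable $I$, any learning rule that has error at most $\e$ with probability at least $1-\delta$, for all such programs and all $\mu$, needs
\[
n\ge c\,\frac{L\ln(VB)+\ln(1/\delta)}{\e}.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:main}(a) with Lemma~\ref{lem:snp}. By Lemma~\ref{lem:shatter} in the appendix, the Boolean valued programs in question have VC dimension $d\ge\max(3,cL\ln(VB))$. In the stated range of $\e$ and $\delta$, learning a class of VC dimension $d\ge2$ requires $\Omega((d+\ln(1/\delta))/\e)$ samples \cite{BEHW89,EHKV}.
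\end{proof}

Some restriction on $L$ is needed in the lower bound, since the domain has at most $B^V$ points.

Step 1 above uses very small values of $\delta$. The next result shows that low complexity is still necessary if one asks only for a small average error. Define
\[
R(f)=\sup_{\mu,\,n\ge1}\ n\,\E\err(\fm),
\]
the best constant in a bound $\Prob(\fm(x)\ne f(x))\le R/n$ for a fresh point $x\sim\mu$.

\begin{theorem}\label{thm:avg}
Every $f:\X\to\N_0$ satisfies $R(f)\le C\Kt(f)$. If $f$ is Boolean, then
\[
\Kt(f)\le C\,(R(f)+1)(R(f)+\lambda).
\]
\end{theorem}

\begin{proof}
Integrating $\min(1,e^{\kappa(f)-n\e})$ over $\e>0$ gives $R(f)\le\kappa(f)+1$, which proves the first claim.

For the second, write $R=R(f)$ and let $S$ be a critical set of size $m$. We first show that $\ln m\le6R+1$. We may assume $m\ge3$. Let $\mu$ be uniform on $S$, let $n=\lfloor(m-1)\ln m\rfloor\ge\frac13m\ln m$, and let $Z$ count the points of $S$ that are not drawn. Then $\E Z=m(1-1/m)^n\ge1$. Since $(1-2/m)^n\le(1-1/m)^{2n}$, we have $\E Z^2\le\E Z+(\E Z)^2$. Hence $\Prob(Z>0)\ge(\E Z)^2/\E Z^2\ge1/2$. When $Z>0$, the error is at least $1/m$ by \eqref{eq:critical}. So $R\ge n/(2m)\ge\frac16\ln m$.

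Now take $n=\lfloor4R\rfloor+1$. By Corollary~\ref{cor:memo}, there is $s=O(R+\lambda)$ such that $|\fm|\le s$ on every sample of this size. Also $\E\err(\fm)\le1/4$ for every $\mu$. Thus for every distribution on $S$, some network with $|F|\le s$ has error at most $1/4$. By the minimax theorem, there is a distribution on these finitely many networks under which $\Prob(F(x)\ne f(x))\le1/4$ for every $x\in S$.

Draw $k=\lfloor8\ln m\rfloor+1=O(R+1)$ networks from it independently. By Hoeffding's inequality, half or more of them err at a given point with probability at most $e^{-k/8}<1/m$. So for some draw the majority is correct on all of $S$. Lemma~\ref{lem:vote} gives $\DL(f)=\DL(f|_S)=O(ks+\lambda)$, and Proposition~\ref{prop:equiv} completes the proof.
\end{proof}

\section{Examples}\label{sec:examples}

In this section $I=1$ and $N$ is large. Constants may depend on the algorithm under discussion.

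\begin{example}[Prime numbers]
Primality of $x\le N$ can be decided in time $(\log N)^{O(1)}$ \cite{AKS}. So its indicator $f$ has $\Kt(f)=O(\ln\ln N)$, and for every $\mu$,
\[
\Prob\bigl(\fm(x)\ne f(x)\bigr)=O\Bigl(\frac{\ln\ln N}{n}\Bigr).
\]
Under the uniform distribution the primes have mass about $1/\ln N$. Hence both primes and composites are classified accurately once $n\gg\ln N\ln\ln N$, compared with $n\gg(\ln N)^2$ in \cite{CS}. For $n\ll\ln N$ the sample typically contains no prime at all.

The description length of $f$ has order exactly $\ln\ln N$. A network with $|F|=s$ has at most $2^s$ hidden units, and each unit at most doubles the number of intervals on which all units so far are affine. So $F$ has at most $2^{2^s}$ linear pieces. Each prime $5\le p<N$ forces a breakpoint in $(p-1,p+1)$. Hence $s\ge\log\log N-O(1)$.
\end{example}

\begin{example}[Fibonacci numbers]
The SNP in \cite{CS} that returns the $x$th Fibonacci number has $B=2^{\Theta(N)}$. The averaged bound there is $O(N/n)$, which is no better than memorizing the domain. The program has constant length and executes $O(N)$ statements. So Lemma~\ref{lem:snp} and Theorem~\ref{thm:avg} give error probability $O((\ln N)/n)$.
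\end{example}

In general, a fixed program that runs in time $2^{O(t)}$ on $[N]$, with $t\ge\lambda$, is learned with error probability $O(t/n)$. The next family of examples shows that this is sharp at constant confidence, although the Kolmogorov complexity of each target stays bounded as $N$ grows.

\begin{proposition}[Running time must be paid for]\label{prop:time}
Let $t(b)$ be a nondecreasing positive integer function, computable in time polynomial in $b$, with $\log b\le t(b)=o(2^b)$. There is a Boolean function $f$ on the positive integers, computed by one program in time $2^{O(t(b))}$ on $b$-digit inputs, with the following property. For all large $b$ and all $n$, there is a distribution on $[2^b-1]$ under which
\[
\Prob\Bigl(\err(\fm)\ge\tfrac19\min\{1,t(b)/n\}\Bigr)\ge\tfrac12 .
\]
For $n\le t(b)$ the distribution is uniform.
\end{proposition}

\begin{proof}
Let $N=2^b-1$ and $t=t(b)$, so $\lambda=\log b\le t$. By Corollary~\ref{cor:memo} there is an integer constant $C_1$ such that any Boolean labels on at most $2t$ points of $[N]$ can be fitted with description length at most $s=C_1t$.

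Cut the $b$-digit integers into consecutive blocks of length $m=20s$, and set $f=0$ on the remainder. There are at most $11^s$ networks with $|F|\le s$. By Hoeffding's inequality, a uniformly random labeling of a block differs from a given network at fewer than $m/4$ points with probability at most $e^{-m/8}<11^{-s}$. So some labeling differs from each of these networks at $m/4$ or more points. Define $f$ on the block as the lexicographically first such labeling. By Lemma~\ref{lem:eval}, exhaustive search on the block containing $x$ computes $f(x)$ in time $2^{O(t)}$. For large $b$ the blocks cover at least $4N/9$ points, so every network with $|F|\le s$ errs on at least $N/9$ points of $[N]$.

Let $\theta=\min\{1,t/n\}$. Let $\mu$ draw a uniform point of $[N]$ with probability $\theta$, and the point $1$ otherwise. By Markov's inequality, with probability at least $1/2$ fewer than $2t$ draws come from the uniform part. The sample then has at most $2t$ distinct points, so $|\fm|\le s$ and $\err(\fm)\ge\theta/9$.
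\end{proof}

The choice $t(b)=\lceil\log(b+1)\rceil$ gives a polynomial time function whose worst case error probability is $\Theta(\min\{1,(\ln\ln N)/n\})$.

\section{Extension to Corrupted Labels}\label{sec:noise}

Proposition~\ref{prop:equiv} lets the network use any data structure that a program can. We apply this to store corrupted labels, following \cite{MS,HHV} and using a filter in the style of Bloom \cite{Blo}. The error is still measured against the clean target.

\begin{theorem}\label{thm:noise}
Let $f:\X\to\{0,\dots,K-1\}$ with $K\ge2$, let $\mu$ be arbitrary, and let $0<\rho\le1$. After seeing the inputs, an adversary changes at most $\rho n$ labels within the same range, giving equal inputs equal labels. With probability at least $1-\delta$, the MDL interpolator of the corrupted data satisfies
\[
\err(\fm)\le C\left(\rho\log\bigl(K\min\{1/\rho,N^I\}\bigr)+\frac{\Kt(f)+\ln(1/\delta)}{n}\right).
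\]
\end{theorem}

The corresponding result \cite[Theorem 7.1]{CS} assumes that $\mu$ is uniform, and its noise term has order $\rho I^2\ln(I+B)$. In that setting ours is $O(\rho I\ln B)$. For Boolean labels it is $O(\rho\log(2/\rho))$, whatever the size of the domain.

\begin{proof}
Put $k=\rho n$. If $k<1$ no label changes and Theorem~\ref{thm:main}(a) applies, so assume $k\ge1$. Let $S$ be the set of sampled inputs and $E\subseteq S$ the set of corrupted ones. We construct a set $G\supseteq E$ with $|G\cap S|\le3k$ whose indicator has Levin complexity
\[
O\bigl(k\log(2\min\{1/\rho,N^I\})+\lambda\bigr).
\]
If $N^I\le1/\rho$, take $G=E$ and list its elements. Otherwise let $\ell=\lceil\log n\rceil$ and $r=\ell+\lceil\lambda\rceil$. Let $P_x$ be the polynomial over $\mathbb F_2$ whose coefficients are the $w$ digits of $x$. For independent uniform $\alpha,\beta\in\mathbb F_{2^r}$, let $h(x)$ consist of the first $\ell$ binary coordinates of $\beta P_x(\alpha)$. Two distinct inputs collide with probability at most $w2^{-r}+2^{-\ell}\le2/n$. So for some $\alpha,\beta$, the set $G=h^{-1}(h(E))$ contains at most $2k$ points of $S\setminus E$.

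The function $h$ needs $O(\log n+\lambda)$ bits of advice and time polynomial in $r$ and $w$. Regard $h(E)$ as a subset of $[2n]$ and list the gaps between consecutive elements, starting from $0$. By concavity, $j$ gaps take $O(j\log(4n/j))$ bits. The function $j\log(4n/j)$ increases on $[1,n]$, so both this cost and $\log n$ are $O(k\log(2/\rho))$. This gives the required $G$.

Store the observed labels on $G\cap S$ by Corollary~\ref{cor:memo}, and run the program for $f$ outside $G$. By Proposition~\ref{prop:equiv},
\begin{equation}\label{eq:noisy}
|\fm|=O\bigl(\Kt(f)+\rho n\log(K\min\{1/\rho,N^I\})\bigr).
\end{equation}
By the Chernoff bound, a fixed network $F$ with $\err(F)\ge2\rho$ disagrees with $f$ on at most $\rho n$ of the draws with probability at most $e^{-n\err(F)/8}$. By \eqref{eq:kraft}, with probability at least $1-\delta$ every network with at most $\rho n$ disagreements satisfies
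\[
\err(F)\le\max\Bigl\{2\rho,\ \frac{8(3|F|+\ln(1/\delta))}{n}\Bigr\}.
\]
Apply this to $\fm$ and insert \eqref{eq:noisy}.
\end{proof}

\section{Discussion}

The description length of \cite{CS} only compresses repeated substrings, yet the rule it defines is governed by a universal measure of complexity. One consequence is computational. By Lemma~\ref{lem:eval}, trying descriptions in order of length finds a shortest interpolator of clean data in time $(n2^{\Kt(f)})^{O(1)}$. This is a form of Levin's universal search \cite{Lev73}. For primality, or any fixed polynomial time target, it is polynomial in the size of the training set. The exponent is far too large for practical use, and we make no claim about gradient descent.

\paragraph{Limitations} The lower bound in Theorem~\ref{thm:main} is informative only when $\Kt(f)$ exceeds a large multiple of $\lambda$. In particular, the rate $(\ln\ln N)/n$ is sharp for some polynomial time target, but we do not prove that it is sharp for primality. The linear converse uses the exact form \eqref{eq:form} of the theorem in \cite{CS}, with coefficient one on $\ln(1/\delta)$. For the average error we obtain only a quadratic relation, and we do not know whether the square is needed. Both converses concern Boolean targets and guarantees that hold for every input distribution. Finally, our networks use exact arithmetic on integers whose number of digits is polynomial in the running time. It would be interesting to know what replaces $\Kt$ when activations have bounded precision.

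\appendix

\section{An Almost Independent Family}\label{app:hash}

\begin{proof}[Proof of Lemma~\ref{lem:hash}]
This is a variant of the powering construction of \cite{AGHP}. Let $r=k+2+\lceil\log(k^2u)\rceil$. Identify $\mathbb F_{2^r}$ with $\mathbb F_2^r$ through an irreducible polynomial of degree $r$, and let $\langle\cdot,\cdot\rangle$ be the dot product modulo two. For $x\in\{0,1\}^u$, let $P_x$ be the polynomial whose coefficients are the digits of $x$. For $\omega=(\alpha,\beta,\gamma)\in\mathbb F_{2^r}^3$ define, with $0^0=1$,
\[
g_\omega(x)=\Bigl\langle\gamma,\ \sum_{j=0}^{k-1}\beta^jP_x(\alpha)^j\Bigr\rangle .
\]
The advice consists of $k$, $\omega$ and the irreducible polynomial. It has $O(r)=O(k+\log u)$ bits, and evaluation takes polynomial time.

Let $E\subseteq D$ be nonempty. Modulo two, $\sum_{x\in E}g_\omega(x)=\langle\gamma,Q(\beta)\rangle$, where
\[
Q(z)=\sum_{j=0}^{k-1}z^j\sum_{x\in E}P_x(\alpha)^j .
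\]
The values $P_x(\alpha)$, $x\in E$, are distinct except with probability at most $k^2u2^{-r}$. When they are distinct, their Vandermonde matrix is invertible, so $Q$ is not the zero polynomial. Then $Q(\beta)=0$ with probability at most $k2^{-r}$. When $Q(\beta)\ne0$, the bit $\langle\gamma,Q(\beta)\rangle$ is uniform. Hence
\[
\bigl|\E(-1)^{\sum_{x\in E}g_\omega(x)}\bigr|\le2k^2u2^{-r}\le2^{-k-1}.
\]
Finally,
\[
\Prob(g_\omega=y\text{ on }D)=2^{-|D|}\sum_{E\subseteq D}\E(-1)^{\sum_{x\in E}(g_\omega(x)+y(x))}.
\]
The empty set contributes $2^{-|D|}$. The other sets together contribute at most $2^{-k-1}\le\frac122^{-|D|}$ in absolute value.
\end{proof}

\section{Simple Neural Programs That Shatter Many Points}

\begin{lemma}\label{lem:shatter}
Let $L,V\ge16$ and $L\le B^{\lfloor V/8\rfloor}$. For a suitable $I$, the Boolean valued $B$-bounded SNPs on $[B]^I$ with at most $L$ statements and $V$ variables have VC dimension at least $\max\{3,L\log(VB)/104\}$.
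\end{lemma}

\begin{proof}
Let $m=\lfloor L/13\rfloor\ge L/26$, and let $k\ge1$ be least with $B^k\ge m$. Then $k\le\min(m,V/8)$. Call the first $m$ words of $[B]^k$, in lexicographic order, \emph{addresses}. They have $\sum_{i=1}^k\lceil m/B^{k-i}\rceil\le2m+k\le3m$ nonempty prefixes.

We first build a lookup table. Use inputs $x_1,\dots,x_k$, Boolean variables $e,t_0,\dots,t_k$ with $t_0=1$, and an integer variable $v$, initially $0$. Traverse the tree of nonempty prefixes depth first. On reaching a prefix of length $i$ with last letter $a$, write
\begin{verbatim}
    e = (x_i == a)
    t_i = e if t_{i-1} else 0
\end{verbatim}
After these lines, $t_i$ records whether the input begins with that prefix. On reaching the $j$th address, also write \verb|v = s_j if t_k else v|, where $s_j$ is a constant or a variable to be chosen. These statements, at most $7m$ in all, leave $v=s_j$ when $(x_1,\dots,x_k)$ is the $j$th address.

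\emph{Case $B\ge V$.} Let $h=\lfloor\log B\rfloor$ and $H=2^{h-1}$. Let the $s_j$ be arbitrary constants in $\{0,\dots,2^h-1\}$. Add an input $r$ and the statements
\begin{verbatim}
    for i = 1,...,r:
        e = (v >= H)
        u = H if e else 0
        v = v - u
        v = 2 * v
    return e
\end{verbatim}
On the $j$th address and $r\in[h]$, the program returns the $r$th of the $h$ binary digits of $s_j$. So these $mh$ inputs are shattered. The program has $2k+6\le V$ variables.

\emph{Case $B<V$.} Let $h=\lfloor\log(V/2)\rfloor$. Add inputs $z_0,\dots,z_{2^h-1}$, and let $s_j=z_{u_j}$ for arbitrary indices $u_j$. End with \verb|e = (v == 2)| and \verb|return e|. For $j\in[m]$ and $r\in[h]$, consider the input with the $j$th address in which each $z_u$ equals one plus the $r$th binary digit of $u$. There the program returns the $r$th digit of $u_j$. So again $mh$ inputs are shattered. The program has at most $2k+3+V/2\le V$ variables.

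In both cases the program is $B$-bounded and has at most $7m+6\le L$ statements, and $h\ge\max\{3,\frac14\log(VB)\}$. The bound follows.
\end{proof}

\end{document}
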